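# The Price of Random Features and the Precision of Distribution-Free Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

How many random features does it take to replace a model trained by distribution-free mini-batch stochastic gradient descent (bSGD)? Karchmer and Malach (2025) proposed that polynomially many suffice. We determine the answer, up to a constant factor in the exponent, when the features may be designed for the input distribution.

Suppose that a $p$-parameter model reaches squared loss $\alpha$ under every input distribution, using $T$ large-batch steps of gradient precision $c$. Once $\alpha/c$ exceeds a constant and $Tp$ is polynomially large, the worst-case number of features needed for classification error $\epsilon$ is
$$(Tp)^{\Theta\left(1+\frac{\alpha}{c}\ln\frac1{2\epsilon}\right)}.$$
The lower bound holds for 99% of the targets under the uniform distribution, and it refutes the proposed polynomial bound. The upper bound identifies the part of the proposal that is true: polynomially many features suffice when $\alpha=O(c)$. For distribution-specific learners we show that the exponent is $\Theta(1/c^2)$. At constant loss, therefore, the distribution-free requirement reduces the exponent to its square root.

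## 1. Introduction

Gradient descent can learn classes that no small set of fixed features represents. The usual examples rely on a helpful input distribution, which gives the learner a hint about the target. How much of this advantage remains when the learner must succeed under every input distribution?

Karchmer and Malach (2025) proposed that only a polynomial advantage remains. Their main theorem concerns a class learned distribution-free by bSGD with $T$ steps, $p$ parameters and gradient precision $c$. It states that most members of the class are approximated by $\mathrm{poly}(Tp/c)$ random features.

Their argument finds weakly correlated features for each input distribution and combines them by boosting. However, the distributions that boosting visits depend on the target. So do the resulting features, whereas random features must be drawn without knowing the target. This leaves open how much of the conclusion holds, and what the distribution-free requirement contributes.

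**This work, in brief.** We answer both questions in a setting generous to random features. The features may be tailored to the input distribution $\rho$, their weights are unrestricted, and they need only classify well under $\rho$. The learner must still work for all distributions. We find the following.

> The number of random features needed to replace distribution-free gradient descent is a power of $Tp$. Its exponent is proportional to the learner's loss divided by its gradient precision.

**What the exponent tells us.** At classification error $1/5$, the worst-case numbers of features are as follows.

| Guarantee of the learner | Number of features |
|---|---|
| Loss $\alpha$ under the one distribution $\rho$ | $(Tp)^{\Theta(1/c^2)}$ |
| Constant loss under every distribution | $(Tp)^{\Theta(1/c)}$ |
| Loss $\alpha$ under every distribution | $(Tp)^{\Theta(\alpha/c)}$ |
| Loss $O(c)$ under every distribution | $(Tp)^{O(1)}$ |

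So the distribution-free requirement does bring gradient descent closer to random features, as Karchmer and Malach suggested. It yields a polynomial bound exactly when the guaranteed loss is at most a constant multiple of the rounding error.

**The main theorem, informally.** Theorem 3.3 also gives the tight dependence on the error $\epsilon$ of the features, both for small $\epsilon$ and for $\epsilon$ near $1/2$. It can be read as a scaling law. Within the range of the theorem, and for $d$ above a fixed power of $Tp$, the worst-case error of the best $d$ features is
$$\tfrac12\, d^{-\Theta\left(c/(\alpha\ln Tp)\right)}.$$

**Techniques and additional results.** We work with statistical queries (SQs) of tolerance $\Theta(c)$.

- For the lower bound, each target is positive on a union of sparse random sets and has random labels elsewhere. A concentrated input distribution can be learned by hashing. Any other distribution either puts noticeable mass on one of the target's sets, or reveals a short list of possible targets by avoiding them.
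- For the upper bound, we run the learner on random labels and take products of its queries as features. The standard potential argument gains $c^2$ from each unexpected answer. For a distribution-free learner we can also reweight the distribution being learned. This gives a density increment that gains $c/\alpha$ instead.

We also prove matching bounds for distribution-specific learners (Theorem 3.8), which show that this gain requires the distribution-free guarantee.

## 2. Related Work

Separations between gradient descent and fixed features under particular distributions include those of Yehudai and Shamir (2019), Daniely and Malach (2020), and Malach et al. (2021). Feldman, Kamath and Srebro (2026) asked whether distribution-free learnability implies low dimension complexity. Patel (2026) gave a superpolynomial separation for SQ learning. Barzilai (2026) and Chen, Liang and Wang (2026) gave such separations for ReLU networks.

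These three results concern exact representation. They do not bound the number of features needed for approximation under a known distribution, which can be arbitrarily smaller (Kamath et al., 2020). Their learners, on the other hand, are explicit algorithms. We work with general differentiable models, as Karchmer and Malach do.

Mausberg (2026) gives another SQ separation, based on incidence constructions of Hatami et al. (2022). We rely on the account of Chen et al., according to which it refutes Karchmer and Malach's intermediate bound in terms of SQ dimension but does not settle their claim about bSGD. Our lower bound settles that claim. We know of no earlier work that determines the exponent, or that improves on $O(1/c^2)$ for distribution-free learners.

Several of our ingredients are established ones.

- Answering a learner from a reference distribution, and updating the reference when an answer is invalid, underlies the SQ characterizations of Szörényi (2009) and Feldman (2012; 2017). The upper bound in Theorem 3.8 is this standard argument.
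- The splitting of a query into unlabeled and correlational parts is from Bshouty and Feldman (2002). Daniely and Feldman (2019) extract large-margin features from learners whose label-dependent queries are non-adaptive.
- Lemma B.3 adapts the minimax proof of the hard-core lemma (Impagliazzo, 1995), with the rounding of Holenstein (2005).
- Labeling a structured support at random and counting sign patterns follows Ben-David et al. (2002), Alon et al. (2016) and Hatami et al. (2022).
- Our learner combines the elimination rule of Valiant (1984), samplers and list recovery (see Vadhan, 2012), and clipped boosting (Trevisan et al., 2009; Feldman, 2012).

## 3. Technical Overview and Theorem Statements

Throughout, $X$ is a finite set, $\mathcal F\subseteq\{\pm1\}^X$, and $\mathrm{clip}$ is the projection onto $[-1,1]$. A target $f$ and a distribution $\rho$ on $X$ define a source of examples $(x,y)=(x,f(x))$. For $h:X\to\mathbb R$, put
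$$\mathcal L_{\rm sq}^{f,\rho}(h)=\tfrac12\,\mathbb E_\rho(h-f)^2,\qquad \mathcal L_{01}^{f,\rho}(h)=\Pr_\rho[fh\le0].$$

### 3.1 Learning Paradigms

**Mini-batch stochastic gradient descent.** We use the model of Abbe et al. (2021), in the form adopted by Karchmer and Malach. A $\mathrm{bSGD}(T,c,b,p)$ method consists of a differentiable model $f_{\mathbf w}:X\to[-1,1]$ with $\mathbf w\in\mathbb R^p$, an initial distribution, and a step size.

Each of its $T$ steps draws $b$ fresh examples and averages their squared-loss gradients, clipped entrywise. The average is replaced by any vector of $c\mathbb Z^p$ within $\ell_\infty$ distance $3c/4$, and this vector is used for the descent step. The *loss* of the method on a source is $\mathbb E\sup\mathcal L_{\rm sq}$ of the final model. The expectation is over the initialization and batches, and the supremum is over the roundings.

**Statistical queries** (Kearns, 1998). An $\mathrm{SQ}(k,\tau)$ method draws a random seed and adaptively asks $k$ queries $\psi:X\times\{\pm1\}\to[-1,1]$. It then outputs $h:X\to[-1,1]$. An answer in $[-1,1]$ is *valid* if it is within $\tau$ of $\mathbb E_\rho\psi(x,f(x))$. The loss is again $\mathbb E\sup\mathcal L_{\rm sq}$, now over the seed and the valid answers. The method is defined, arbitrarily if necessary, on invalid answers too.

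A method *learns $\mathcal F$ to loss $\alpha$ under $\rho$* if its loss on $(f,\rho)$ is at most $\alpha$ for all $f\in\mathcal F$. It does so *distribution-free* if this holds for every $\rho$.

**Random features for a known distribution.** For a distribution $\mathcal E$ over maps $\phi:X\to\mathbb R^d$, write
$$\mathrm{err}(\mathcal E,f,\rho)=\mathbb E_{\phi\sim\mathcal E}\inf_{\mathbf w\in\mathbb R^d}\mathcal L_{01}^{f,\rho}(\langle\mathbf w,\phi\rangle).$$

**Definition 3.1** (Kamath et al., 2020). $\mathrm{dc}^\rho_\epsilon(\mathcal F)$ is the least $d$ for which some $\mathcal E$ has $\mathrm{err}(\mathcal E,f,\rho)\le\epsilon$ for all $f\in\mathcal F$.

**Definition 3.2.** For a prior $\mu$ on $\mathcal F$, $\mathrm{adc}^\rho_{\epsilon,\delta}(\mu)$ is the least $d$ for which some $\mathcal E$ has $\Pr_{f\sim\mu}[\mathrm{err}(\mathcal E,f,\rho)\le\epsilon]\ge1-\delta$.

Karchmer and Malach's average probabilistic dimension complexity $\mathrm{adc}_{\epsilon,\delta}(\mu)$ places "for all $\rho$" inside the probability. Hence
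$$\mathrm{adc}^\rho_{\epsilon,\delta}(\mu)\le\min\{\mathrm{adc}_{\epsilon,\delta}(\mu),\ \mathrm{dc}^\rho_\epsilon(\mathcal F)\}.$$
We prove lower bounds on $\mathrm{adc}^\rho$ and upper bounds on $\mathrm{dc}^\rho$.

### 3.2 Main Theorem Statement

**Theorem 3.3 (Main theorem).** *There is an absolute constant $C$ with the following property. Let $0<c\le\alpha\le1/10$ and $0<\epsilon<1/2$. Let $K\ge1/c$ and $b\ge Cc^{-2}\ln K$ be integers, and put*
$$\Gamma=1+\frac\alpha c\ln\frac1{2\epsilon}.$$

*(a) Suppose that $\alpha\ge Cc$ and $K\ge\left(\frac{\ln(1/\epsilon)}{c(1-2\epsilon)}\right)^C$. Then some $\mathrm{bSGD}(T,c,b,p)$ method with $Tp\le K$ learns a class $\{f_1,\dots,f_N\}$ distribution-free to loss $\alpha$, although for uniform $\rho$ and the uniform prior $\mu$ on the indices,*
$$\mathrm{adc}^\rho_{\epsilon,0.99}(\mu)\ge K^{\Gamma/C}.$$

*(b) If a $\mathrm{bSGD}(T,c,b,p)$ method with $Tp\le K$ learns $\mathcal F$ distribution-free to loss $\alpha$, then for every $\rho$,*
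$$\mathrm{dc}^\rho_\epsilon(\mathcal F)\le K^{C\Gamma}.$$

**A note on inverse-polynomial precision.** Take $\alpha=1/10$, a fixed $\epsilon$, $c=1/n$, and $K$ a large enough power of $n$. The hypotheses of Karchmer and Malach's main theorem then hold, but part (a) gives $\mathrm{adc}_{\epsilon,\delta}(\mu)\ge2^{\Omega(n\log n)}$ for every $\delta\le0.99$. That theorem is therefore false as stated, and it remains false if the features may depend on $\rho$.

### 3.3 Technical Tools

The three lemmas below are proved in Appendix D.

**Passing between bSGD and SQ learning.** The first lemma is Theorem 1c of Abbe et al. (2021). The second is a version of their Theorem 1d that keeps the range of the model inside $[-1,1]$.

**Lemma 3.4.** *Let $0<\delta<1$ and $bc^2\ge128\ln(4Tp/\delta)$. For every $\mathrm{bSGD}(T,c,b,p)$ method there is an $\mathrm{SQ}(Tp,c/8)$ method whose loss on each source is larger by at most $\delta$.*

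**Lemma 3.5.** *Let $c\le1/10$, $T=2k^2+2$, $p=2T$ and $bc^2\ge128\ln(T/c)$, so that $Tp\le32k^4$. For every deterministic $\mathrm{SQ}(k,4c)$ method there is a $\mathrm{bSGD}(T,c,b,p)$ method whose loss on each source is larger by at most $11c$.*

**Counting sign patterns.**

**Theorem 3.6** (Warren, 1968). *Consider $M$ real polynomials of degree at most $D$ in $v\le M$ variables. At points where none vanishes, they take at most $(4eDM/v)^v$ sign patterns.*

**Lemma 3.7.** *Let $\epsilon,\eta>0$, and let $S_1,\dots,S_N\subseteq[N]$ have size at least $2(\epsilon+\eta)N$. Let $d$ be a positive integer with $d\le\eta^2N/(200\ln(4eN))$. Then there are $f_i:[N]\to\{\pm1\}$, equal to $+1$ outside $S_i$, such that $\mathrm{adc}^\rho_{\epsilon,0.99}(\mu)>d$ for uniform $\rho$ and $\mu$.*

### 3.4 Separation Between Distribution-Free and Distribution-Specific Learning

**Theorem 3.8.** *There is an absolute constant $C$ such that the following holds for $0<Cc\le\alpha\le1/20$ and integers $K\ge c^{-C}$ and $b\ge Cc^{-2}\ln K$. Consider pairs $(\mathcal F,\rho)$ for which a $\mathrm{bSGD}(T,c,b,p)$ method with $Tp\le K$ learns $\mathcal F$ to loss $\alpha$ under $\rho$.*

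*Every such pair has $\mathrm{dc}^\rho_{1/5}(\mathcal F)\le K^{C/c^2}$. Some such pair has a prior $\mu$ with $\mathrm{adc}^\rho_{1/5,\,0.99}(\mu)\ge K^{1/(Cc^2)}$.*

The proof is in Appendix C. In contrast with Theorem 3.3, lowering the learner's loss does not lower this exponent.

## 4. Modular Proof of Theorem 3.3

The main theorem follows from two statements about SQ learning. The first provides dense sets on which the targets can be labeled arbitrarily without destroying learnability.

**Theorem 4.1.** *There is an absolute constant $C_1$ with the following property. Let $q\ge2$, $s\ge0$ and $m\ge2$ be integers with $m\ge32q(s+1)\ln m$, and put $N=m^{s+1}$. Then there are sets $S_1,\dots,S_N\subseteq[N]$ with*
$$|S_i|\ge(1-1/q)^sN-\sqrt{N\ln N}$$
*for which the following holds. For every $\alpha\in(0,1)$, every class $\{f_1,\dots,f_N\}$ with $f_i=+1$ outside $S_i$ is learned distribution-free to loss $\alpha$ by a deterministic SQ method with at most $m^{C_1}/\alpha^2$ queries of tolerance $\alpha/(400q)$.*

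**Theorem 4.2.** *Suppose that an $\mathrm{SQ}(k,\tau)$ method learns $\mathcal F$ distribution-free to loss $\alpha\in(0,1/5]$. For $0<\epsilon<1/2$, put*
$$\kappa=\min\Big\{1,\frac{\tau}{5\alpha}\Big\},\qquad L=\Big\lfloor\frac7\kappa\ln\frac1{2\epsilon}\Big\rfloor.$$
*Then $\mathrm{dc}^\rho_\epsilon(\mathcal F)\le18\kappa^{-2}(10k)^{4(L+1)}$ for every $\rho$.*

*Proof of Theorem 3.3(a).* Put $\Lambda=\ln\frac1{2\epsilon}$ and $M=\frac{\ln(1/\epsilon)}{c(1-2\epsilon)}>6$. Choose
$$q=\Big\lfloor\frac\alpha{3200c}\Big\rfloor,\quad s=\Big\lfloor\frac{q\Lambda}4\Big\rfloor,\quad m=\big\lfloor K^{1/(5C_1+5)}\big\rfloor,\quad N=m^{s+1},\quad\eta=\frac{\epsilon(1-2\epsilon)}4.$$
For $C\ge6400$ we have $q\ge2$.

Each of $q$, $s+1$, $1/\alpha$ and $1/(1-2\epsilon)$ is at most $2M$. Since $K\ge M^C$, a large $C$ makes $m$ exceed any prescribed constant power of $M$. In particular, $m\ge32q(s+1)\ln m$ and $m\ge4/\alpha^2$.

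Also $s+1\ge\max\{1,\Lambda/2\}$, so $N\ge\sqrt m\,(2\epsilon)^{-(\ln m)/4}$. For large $C$, this exceeds any prescribed constant power of $1/\eta\ge32$. We may therefore assume that
$$\sqrt{N\ln N}\le2\eta N,\qquad\lceil\sqrt N\rceil\le\frac{\eta^2N}{200\ln(4eN)}.$$

Take the sets from Theorem 4.1. Since
$$(1-1/q)^s\ge e^{-2s/q}\ge\sqrt{2\epsilon}\ge2\epsilon+4\eta,$$
they have size at least $2(\epsilon+\eta)N$. Lemma 3.7 gives a class with
$$\mathrm{adc}^\rho_{\epsilon,0.99}(\mu)>\sqrt N=m^{(s+1)/2}=K^{\Omega(\Gamma)}.$$
The last step uses $s+1\ge\max\{1,q\Lambda/4\}$ and $q\ge\alpha/(6400c)$.

By Theorem 4.1, this class is learned to loss $\alpha/2$ with $k\le m^{C_1+1}\le K^{1/5}$ queries of tolerance $\alpha/(800q)\ge4c$. Lemma 3.5 then gives a bSGD method with $Tp\le32K^{4/5}\le K$ and loss at most $\alpha/2+11c\le\alpha$. ∎

*Proof of Theorem 3.3(b).* Lemma 3.4 with $\delta=c$ gives an $\mathrm{SQ}(K,c/8)$ method with loss at most $2\alpha\le1/5$. In Theorem 4.2 we then have $1/\kappa=80\alpha/c\le8K$ and $L+1\le560\Gamma$. Since $K\ge10$, the resulting bound is $K^{O(\Gamma)}$. ∎

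## 5. Outline of the Proofs of Theorems 4.1 and 4.2

The full proofs are in Appendices A and B. Theorem 4.1 takes three steps.

- (Step 1; Section A.1.) We draw $m^2$ random sets of density $1/q$, called *tags*. Each target has a *key* of at most $s$ tags and is positive on their union. There is room for $m^{s+1}$ keys while any $m$ tags contain fewer than $m^2$ of them.
- (Step 2; Section A.2.) If a tag in the key has noticeable mass, it is a weak predictor. Otherwise the whole key consists of light tags. If few tags are light, this gives a short list of targets. If many are light, the distribution is concentrated, and hashing gives a weak predictor.
- (Step 3; Section A.3.) In every case the advantage is $\Omega(1/q)$, independently of $m$ and $N$. Boosting therefore needs only tolerance $\Omega(\alpha/q)$. A tight exponent requires that no logarithm be lost here.

Theorem 4.2 also takes three steps.

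- (Step 1; Section B.1.) Mixing in a point of known label trades the learner's accuracy for a larger tolerance $\kappa$.
- (Step 2; Section B.2.) Consider a region of mass $2\epsilon$ on which the target is uncorrelated with the learner's queries and output. The learner must tell this region apart from randomly labeled data, so some unlabeled query detects it. Reweighting by that query multiplies the region's mass by $1+\Omega(\kappa)$, which can happen at most $L$ times. We guess the sequence of queries without looking at the target.
- (Step 3; Section B.3.) We now have one feature distribution that correlates with every target on every dense region. The minimax theorem turns this into an accurate linear combination.

## 6. Conclusion

When features may depend on the input distribution, replacing distribution-free bSGD takes $(Tp)^{\Theta(1+(\alpha/c)\ln(1/2\epsilon))}$ of them in the worst case. Precision enters through the exponent, and neither bound can be improved by more than a constant factor there.

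**Scope and practical implications.** The features in the upper bound can be sampled from the input distribution and the learner alone, without true labels. The lower bound is an existence result. Its class is random, its constants are large, and its model has few parameters but need not be efficient to evaluate. We do not know whether a standard architecture attains the same exponent.

## Impact Statement

The results here are mathematical bounds on idealized learning procedures, and we foresee no direct societal effect.

## A. Proof of Theorem 4.1

**Notation.** Put $X=[N]$, $r=\lceil64\ln m\rceil$, $t=qr$ and $R=8t$. The hypothesis on $m$ gives $m>300$, $q\le m$, $r\le m$ and $\ln N\le m/(32q)$.

### A.1 Tags, Keys and Hashes

Draw the following objects independently.

- *Tags* $B_1,\dots,B_{m^2}\subseteq X$. Each contains each point independently with probability $1/q$.
- *Keys* $\theta_1,\dots,\theta_N\subseteq[m^2]$. Each is the set of outcomes of $s$ independent uniform draws.
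- *Hashes* $H_1,\dots,H_{m^3}:X\to[R]$. Each is a uniformly random map.

Define $S_i=X\setminus\bigcup_{j\in\theta_i}B_j$.

**Lemma A.1.** *With positive probability, all of the following hold.*

1. *For every $J\subseteq[m^2]$ of size $m$, fewer than $t$ points belong to at most $m/(2q)$ of the tags $B_j$, $j\in J$.*
2. *Every $J\subseteq[m^2]$ of size at most $m$ contains $\theta_i$ for fewer than $m^2$ indices $i$.*
3. *Every $S_i$ has size at least $(1-1/q)^sN-\sqrt{N\ln N}$.*
4. *Any two distinct points collide under at most a $2/R$ fraction of the hashes.*

*Proof.* (1) Fix $J$. By Chernoff's bound, a point belongs to at most $m/(2q)$ of its tags with probability at most $e^{-m/(8q)}$. These events are independent across points. The failure probability is thus at most
$$m^{2m}N^te^{-tm/(8q)}\le e^{rm/32+rm/32-rm/8}=e^{-rm/16}.$$

(2) It suffices to treat $|J|=m$. Each key lies in $J$ independently with probability $m^{-s}$. The failure probability is at most
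$$m^{2m}\binom N{m^2}m^{-sm^2}\le m^{2m}(e/m)^{m^2}.$$

(3) Given the keys, points lie in $S_i$ independently with probability at least $(1-1/q)^s$. Hoeffding's inequality and a union bound over $i$ give failure probability at most $1/N$.

(4) By Chernoff's bound, a given pair fails with probability at most $e^{-m^3/(3R)}\le e^{-m^2/(24q)}\le N^{-3}$. The total over pairs is at most $1/N$.

The four bounds sum to less than one. ∎

Fix such an outcome, and fix any class with $f_i=+1$ outside $S_i$. Property 3 gives the required sizes, so it remains to construct the learner.

### A.2 A Weak Predictor or a Short List

Split $[R]$ into $q$ blocks of size $8r$. Let the *dictionary* $\mathcal G$ consist of

- the indicators $\mathbf 1_{B_j}$, and
- the functions $\pi\circ H$, where $H$ is one of the hashes and $\pi:[R]\to\{-1,0,1\}$ vanishes outside one block.

Then $|\mathcal G|\le m^2+m^3q\,3^{8r}=m^{O(1)}$.

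**Lemma A.2.** *Let $\nu$ be a distribution on $X$ with $\nu(W)\ge1/2$ for some set $W$ of at most $t$ points. For every $f:X\to\{\pm1\}$, some $g\in\mathcal G$ has $\mathbb E_\nu[fg]\ge1/(4q)$.*

*Proof.* Call $x$ *spoiled* by $H$ if $H(x)=H(z)$ for some $z\in W\setminus\{x\}$. By property 4, each $x$ is spoiled by at most a $2t/R=1/4$ fraction of the hashes. Fix a hash $H$ whose spoiled points have $\nu$-mass at most $1/4$.

Set $\pi(H(z))=f(z)$ for each unspoiled $z\in W$, and set $\pi=0$ elsewhere. Then $f\cdot(\pi\circ H)$ equals $1$ at unspoiled points of $W$. It equals $0$ at spoiled points of $W$ and at unspoiled points outside $W$. Hence
$$f(x)\,\pi(H(x))\ge\mathbf 1_W(x)-\mathbf 1[x\text{ is spoiled}]$$
for all $x$, and so $\mathbb E_\nu[f\cdot(\pi\circ H)]\ge1/4$. Write $\pi$ as the sum of its restrictions to the $q$ blocks. One of them contributes at least $1/(4q)$. ∎

**Lemma A.3.** *Let $\nu$ be a distribution on $X$, and let $J$ satisfy*
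$$\{j:\nu(B_j)\le1/(8q)\}\subseteq J\subseteq\{j:\nu(B_j)\le1/(4q)\}.\tag{1}$$
*For each $i$, either some $g\in\mathcal G$ has $\mathbb E_\nu[f_ig]\ge1/(8q)$, or else $\theta_i\subseteq J$ and $|J|<m$.*

*Proof.* Suppose that no such $g$ exists. For $j\in\theta_i$ we have $f_i=+1$ on $B_j$, so $\nu(B_j)=\mathbb E_\nu[f_i\mathbf 1_{B_j}]<1/(8q)$. Thus $\theta_i\subseteq J$.

If $|J|\ge m$, choose $m$ of its tags. A point drawn from $\nu$ belongs to at most $m/(4q)$ of them on average. By Markov's inequality, the points belonging to at most $m/(2q)$ of them have mass at least $1/2$. By property 1, there are fewer than $t$ such points. Lemma A.2 now contradicts our supposition. ∎

### A.3 The Learner

Let the source be $(f,\rho)$ with $f=f_i$. Put $\tau=\alpha/(400q)$ and $\lambda=\alpha/(64q)$. The learner maintains $h:X\to[-1,1]$, initially zero. Define
$$Z=\mathbb E_\rho[1-fh],\qquad Z_j=\mathbb E_\rho[(1-fh)\mathbf 1_{B_j}],\qquad V(g)=\mathbb E_\rho[(f-h)g].$$
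For $|g|\le1$ all the integrands lie in $[-2,2]$, so one query estimates each quantity to within $2\tau$. Hats denote these estimates. A round consists of three steps.

1. If $\hat Z\le\alpha/2$, output $h$.
2. Compute $J=\{j:\hat Z_j\le3\hat Z/(16q)\}$. The candidates are the members of $\mathcal G$ and, if $|J|<m$, all $f_{i'}$ with $\theta_{i'}\subseteq J$.
3. Choose the candidate $g$ with the largest $\hat V(g)$, and replace $h$ by $\mathrm{clip}(h+\lambda g)$.

If the learner stops, then $Z\le\alpha$. Since $0\le1-fh\le2$, its loss is $\frac12\mathbb E_\rho(1-fh)^2\le Z\le\alpha$.

Otherwise $Z\ge\alpha/4$, so each estimate has error at most $Z/(50q)$. In particular, $0.99Z\le\hat Z\le1.01Z$. Let $\nu(x)=\rho(x)(1-f(x)h(x))/Z$. Then
$$\nu(B_j)=Z_j/Z,\qquad V(g)=Z\,\mathbb E_\nu[fg].$$
The set $J$ satisfies (1), because
$$\tfrac18+\tfrac1{50}\le0.99\cdot\tfrac3{16}\qquad\text{and}\qquad1.01\cdot\tfrac3{16}+\tfrac1{50}\le\tfrac14.$$

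By Lemma A.3, either a member of $\mathcal G$ has $V(g)\ge Z/(8q)$, or $f$ itself is a candidate, with $V(f)=Z$. The chosen $g$ therefore has
$$V(g)\ge\frac Z{8q}-\frac{2Z}{50q}\ge\frac Z{16q}\ge\lambda.$$
Clipping cannot increase the distance to $f$. So the update lowers $\mathbb E_\rho(f-h)^2$ by at least $2\lambda V(g)-\lambda^2\ge\lambda^2$.

This quantity starts at $1$, so there are at most $\lambda^{-2}$ updates. By property 2, a round uses at most $1+2m^2+|\mathcal G|$ queries. Since $q\le m$, the total is $m^{O(1)}/\alpha^2$. This proves Theorem 4.1. ∎

## B. Proof of Theorem 4.2

### B.1 Trading Accuracy for Tolerance

Fix $x_0\in X$. For $y_0\in\{\pm1\}$, let $\mathcal F_{y_0}=\{f\in\mathcal F:f(x_0)=y_0\}$.

**Lemma B.1.** *Under the hypothesis of Theorem 4.2, each $\mathcal F_{y_0}$ is learned distribution-free to loss $1/5$ by an $\mathrm{SQ}(k,\kappa)$ method.*

*Proof.* Put $\lambda=5\alpha\le1$ and run the given learner. When it asks $\psi$, obtain an answer $v$ of tolerance $\kappa$ and return $(1-\lambda)\psi(x_0,y_0)+\lambda v$. Since $\lambda\kappa\le\tau$, this is valid for the mixture that gives weight $1-\lambda$ to $x_0$ and weight $\lambda$ to $\rho$. The loss under $\rho$ is at most $1/\lambda$ times the loss under the mixture, and hence at most $1/5$. ∎

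### B.2 A Random Feature Lemma for All Dense Regions

Write each query as $\psi(x,y)=\psi^0(x)+y\psi^1(x)$, where $|\psi^0|,|\psi^1|\le1$. Given an $\mathrm{SQ}(k,\kappa)$ method $A$, consider the following sampler. It has no access to the target.

> **Algorithm 1: Feature$(A,\rho,L)$**
>
> 1. Set $u_0\equiv1$.
> 2. For $i=0,\dots,L$:
>    - Let $\rho_i$ be the distribution proportional to $u_i\rho$.
>    - Run $A$ with a fresh seed, answering each query $\psi$ by $\mathbb E_{\rho_i}\psi^0$. Call its queries $\psi_{i,1},\dots,\psi_{i,k}$ and its output $\psi^1_{i,k+1}$.
>    - Draw $j\in[k]$ and $\sigma\in\{\pm1\}$ uniformly, and set $u_{i+1}=u_i\,(2+\sigma\psi^0_{i,j})/3$.
> 3. Draw fresh uniform $i\in\{0,\dots,L\}$ and $j\in[k+1]$. Output $\phi=u_i\,\psi^1_{i,j}$.

The answers are those that uniformly random labels would produce. Note that $3^{-i}\le u_i\le1$, so $|\phi|\le1$.

**Lemma B.2.** *Let $\kappa\le1$, and suppose that $A$ learns a class distribution-free to loss $1/5$. Let $L=\lfloor\frac7\kappa\ln\frac1{2\epsilon}\rfloor$. Then for every $f$ in the class and every $\omega:X\to[0,1]$ with $\mathbb E_\rho\omega\ge2\epsilon$,*
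$$\mathbb E_\phi\big|\mathbb E_\rho[\omega f\phi]\big|\ge\kappa\,(10k)^{-2(L+1)}.$$

*Proof.* Fix $f$ and $\omega$. For $0\le i\le L+1$, let $\rho_i\propto u_i\rho$, let $\delta_i=\mathbb E_{\rho_i}\omega\in(0,1]$, and let $\nu_i=\omega\rho_i/\delta_i$. Say that level $i$

- *succeeds* if $|\mathbb E_{\nu_i}[f\psi^1_{i,j}]|\ge\kappa/10$ for some $j\in[k+1]$;
- *advances* if $\delta_{i+1}\ge(1+\kappa/6)\delta_i$.

*Progress at one level.* We claim that, given the earlier levels, level $i$ succeeds or advances with probability at least $1/(4k)$.

The distribution $\nu_i$ is fixed before the seed is drawn, and $A$ is distribution-free. By Markov's inequality, with probability at least $1/2$ the seed has the following property: every run whose answers are valid for $(f,\nu_i)$ ends with loss at most $2/5$. Fix such a seed.

If all the answers given at level $i$ are valid for $(f,\nu_i)$, the output $h$ has $\mathbb E_{\nu_i}(h-f)^2\le4/5$. Then $\mathbb E_{\nu_i}[fh]\ge1/10$, and the level succeeds.

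Otherwise, some query $\psi$ of this run has
$$\big|\mathbb E_{\nu_i}\psi^0+\mathbb E_{\nu_i}[f\psi^1]-\mathbb E_{\rho_i}\psi^0\big|>\kappa.$$
If the level does not succeed, then $\sigma(\mathbb E_{\nu_i}\psi^0-\mathbb E_{\rho_i}\psi^0)\ge\kappa/2$ for some sign $\sigma$. The sampler chooses this query and sign with probability at least $1/(2k)$. When it does,
$$\delta_{i+1}=\frac{\mathbb E_{\rho_i}[\omega(2+\sigma\psi^0)]}{\mathbb E_{\rho_i}[2+\sigma\psi^0]}=\delta_i\,\frac{2+\sigma\mathbb E_{\nu_i}\psi^0}{2+\sigma\mathbb E_{\rho_i}\psi^0}\ge\delta_i\Big(1+\frac\kappa6\Big).$$
This proves the claim.

*Some level succeeds.* With probability at least $(4k)^{-(L+1)}$, each of the levels $0,\dots,L$ succeeds or advances. They cannot all advance, since $1+\kappa/6\ge e^{\kappa/7}$ would then give
$$\delta_{L+1}\ge2\epsilon\,e^{\kappa(L+1)/7}>1.$$
On this event, then, some pair $(i,j)$ satisfies
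$$\big|\mathbb E_\rho[\omega fu_i\psi^1_{i,j}]\big|=\mathbb E_\rho[\omega u_i]\cdot\big|\mathbb E_{\nu_i}[f\psi^1_{i,j}]\big|\ge2\epsilon\,3^{-L}\,\frac\kappa{10}.$$
The last step of the sampler selects this pair with probability $1/((L+1)(k+1))$. Therefore
$$\mathbb E_\phi\big|\mathbb E_\rho[\omega f\phi]\big|\ge\frac{2\epsilon\,\kappa}{10\cdot3^L(4k)^{L+1}(L+1)(k+1)}.$$
Finally, $2\epsilon>e^{-(L+1)/7}>(6/5)^{-(L+1)}$, $L+1\le2^L$ and $k+1\le2k$. The right side is thus at least $\kappa(100k^2)^{-(L+1)}$. ∎

### B.3 From Dense Regions to a Linear Combination

**Lemma B.3.** *Let $\gamma>0$, and let $\mathcal P$ be a distribution over functions $\phi:X\to[-1,1]$. Suppose that $f$ satisfies $\mathbb E_{\phi\sim\mathcal P}|\mathbb E_\rho[\omega f\phi]|\ge\gamma$ for every $\omega$ in*
$$\Omega=\{\omega\in[0,1]^X:\mathbb E_\rho\omega\ge2\epsilon\}.$$
*Let $\mathcal E$ output the constant feature $1$ together with $d\ge4/\gamma^2$ independent samples from $\mathcal P$. Then $\mathrm{err}(\mathcal E,f,\rho)\le\epsilon$.*

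*Proof.* Let $G\subseteq[-1,1]^X$ be the convex set of functions $\mathbb E_\phi[v(\phi)\phi]$, where $v$ is measurable and $|v|\le1$. For each $\omega\in\Omega$, the choice $v(\phi)=\mathrm{sign}\,\mathbb E_\rho[\omega f\phi]$ gives some $g\in G$ with $\mathbb E_\rho[\omega fg]\ge\gamma$. Apply the minimax theorem to $\Omega$ and the closure of $G$, and approximate the optimum from within $G$. This gives a single $g=\mathbb E_\phi[v(\phi)\phi]$ with
$$\mathbb E_\rho[\omega fg]\ge\gamma/2\quad\text{for all }\omega\in\Omega.$$

Choose $\xi$ with $\rho(fg<\xi)\le2\epsilon\le\rho(fg\le\xi)$. Let $\omega$ be $1$ where $fg<\xi$ and $0$ where $fg>\xi$. Where $fg=\xi$, give it a value in $[0,1]$ that makes $\mathbb E_\rho\omega=2\epsilon$. Then $2\epsilon\xi\ge\mathbb E_\rho[\omega fg]>0$, so $\xi>0$. Pointwise,
$$f\cdot\mathrm{clip}(g/\xi)\ge1-\omega+\omega fg/\xi.$$
Hence $\mathbb E_\rho[f\cdot\mathrm{clip}(g/\xi)]\ge1-2\epsilon+\gamma/(2\xi)$.

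For the sampled features, put $\hat g=\frac1d\sum_{l=1}^dv(\phi_l)\phi_l$. At every point, $\mathbb E|\hat g-g|\le d^{-1/2}\le\gamma/2$. Since $\mathrm{clip}$ is 1-Lipschitz,
$$\mathbb E\,\mathbb E_\rho[f\cdot\mathrm{clip}(\hat g/\xi)]\ge1-2\epsilon.$$

For $U$ uniform on $[-1,1]$, the linear combination $\hat g-\xi U$ errs at $x$ with probability $\frac12\big(1-f(x)\,\mathrm{clip}(\hat g(x)/\xi)\big)$. Its expected error is therefore at most $\epsilon$. For each draw of the features, the best weights do at least as well as the average over $U$. ∎

*Proof of Theorem 4.2.* Choose one of the two methods of Lemma B.1 uniformly at random and run Algorithm 1 on it. By Lemma B.2, the resulting distribution $\mathcal P$ satisfies the hypothesis of Lemma B.3 for every $f\in\mathcal F$, with $\gamma=\frac\kappa2(10k)^{-2(L+1)}$. The number of features is $\lceil4/\gamma^2\rceil+1\le18\kappa^{-2}(10k)^{4(L+1)}$. ∎

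## C. Proof of Theorem 3.8

**Upper bound.** Lemma 3.4 with $\delta=c$ gives an $\mathrm{SQ}(K,\tau)$ method with $\tau=c/8$ and loss at most $1/10$ under $\rho$. Draw its seed once.

Build a tree of depth $\lfloor\tau^{-2}\rfloor$ whose nodes are functions $g:X\to[-1,1]$, with root $0$. At node $g$, run the method with the answers $\mathbb E_\rho[\psi^0+g\psi^1]$. Call its queries $\psi_1,\dots,\psi_K$ and its output $h_g$. The children of $g$ are the $2K$ functions $\mathrm{clip}(g\pm\tau\psi_j^1)$.

Fix a target $f$. If an answer at $g$ is invalid, then $|\mathbb E_\rho[(f-g)\psi^1_j]|>\tau$ for some $j$. One of the corresponding updates then lowers $\mathbb E_\rho(f-g)^2$ by more than $\tau^2$. This quantity starts at $1$, so at some node of the tree all answers are valid.

Take all the outputs $h_g$ as features. There are at most $2(2K)^{1/\tau^2}=K^{O(1/c^2)}$ of them. Since $\mathcal L_{01}\le2\mathcal L_{\rm sq}$, the best one has expected error at most $1/5$.

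**Lower bound.** Let $s$ be the largest odd integer not exceeding $1/(600c^2)$, and let $n=\lfloor K^{1/5}\rfloor$. For large $C$ we have $n\ge s^2$, so $N=\binom ns\ge n^{s/2}$. Let $X$ be the disjoint union of $\{\pm1\}^n$ and $[N]$. Let $\rho$ be uniform on each part and give each part mass $1/2$.

Index the targets by the $s$-subsets $\theta\subseteq[n]$, and let $\mu$ be uniform. On the cube, $f_\theta$ is the majority of the coordinates in $\theta$. On $[N]$, use the functions from Lemma 3.7 with $S_i=[N]$, $\epsilon=2/5$, $\eta=1/10$ and $d=\lceil\sqrt N\rceil$. The error on $[N]$ is at most twice the error under $\rho$. Hence
$$\mathrm{adc}^\rho_{1/5,\,0.99}(\mu)>\sqrt N=K^{\Omega(1/c^2)}.$$

Now consider the query that equals $yx_j$ on the cube and $0$ elsewhere. Its mean is $0$ if $j\notin\theta$. If $j\in\theta$, its mean is
$$\frac12\binom{s-1}{(s-1)/2}2^{-(s-1)}\ge\frac1{2\sqrt{2s}}>8c.$$
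So $n$ queries of tolerance $4c$ identify the target. Lemma 3.5 gives a bSGD method with loss at most $11c\le\alpha$ and $Tp\le32n^4\le K$. ∎

## D. Proofs of the Technical Tools

### D.1 From bSGD to Statistical Queries

*Proof of Lemma 3.4.* The SQ method draws the same initialization. In each step it queries the $p$ coordinates of the clipped gradient and rounds each answer to the nearest multiple of $c$. Each rounded answer is within $5c/8$ of the population value.

Fix the initialization and any valid answers. This fixes a trajectory independently of the batches. By Hoeffding's inequality, all batch averages along it are within $c/8$ of their means, except with probability $2Tp\,e^{-bc^2/128}\le\delta/2$. When they are, the trajectory is a legal run of bSGD. Losses lie in $[0,2]$, so its loss exceeds the expected worst-case bSGD loss from this initialization by at most $\delta$. Take the supremum over valid answers and average over the initialization. ∎

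### D.2 From Statistical Queries to a Bounded Model

*Proof of Lemma 3.5.* As in Abbe et al. (2021), we store the answers in the parameters. Let $A$ be the SQ method. The parameters form $T$ *slots* $(z_t,v_t)$, all initially zero. The step size is $1$, so all iterates lie in the lattice $c\mathbb Z^{2T}$.

*Prescribing the model.* At each lattice point $\mathbf a$ we may prescribe any value $F_{\mathbf a}:X\to[-1+c,1-c]$ and any gradient $G_{\mathbf a}:X\to[-1,1]^{2T}$. Indeed, let $\chi$ be a smooth $[0,1]$-valued function that equals $1$ near the origin and is supported in the $\ell_1$ ball of radius $c/3$. Then
$$f_{\mathbf w}(x)=\sum_{\mathbf a}\chi(\mathbf w-\mathbf a)\big(F_{\mathbf a}(x)+\langle G_{\mathbf a}(x),\mathbf w-\mathbf a\rangle\big)$$
is smooth, takes values in $[-1,1]$, and meets the prescription.

For a sign $\sigma$ and a function $u:X\to[-1,1]$, a *probe $(\sigma,u)$ in slot $t$* prescribes the constant value $\sigma(1-c)$. It prescribes the partial derivatives $\sigma/2$ in $z_t$, $\sigma u(x)/2$ in $v_t$, and zero elsewhere. The loss derivative in $v_t$ is then
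$$\mathbf 1[y=-\sigma]\,u(x)-\tfrac c2u(x).$$
The derivative in $z_t$ is the same expression with $u=1$. Neither is affected by clipping, and the other slots do not move.

At a lattice point, use the first rule that applies.

1. Consider $t=1$ and then $t=2$, with $\sigma_1=+1$ and $\sigma_2=-1$. If $z_t=0$, probe $(\sigma_t,0)$ in slot $t$. If $0<|z_t|\le3c$, prescribe the value $\sigma_t(1-c)$ and gradient zero.
2. If some $z_t$ is zero, run the probe scheduled for the first such slot.
3. Otherwise, prescribe the value $(1-c)h$ and gradient zero, where $h$ is the output of $A$ on the recorded answers.

The schedule splits slots $3,\dots,T$ into $k$ consecutive groups of $2k$. Group $j$ handles the $j$th query $\psi_j$ of $A$, using $k$ probes $(\sigma,\psi_j(\cdot,-\sigma))$ for each sign $\sigma$.

To obtain the *recorded answer* of a group, take $-\frac1k\sum_tv_t$ over its slots, clip it, and round it to a fixed grid in $[-1,1]$. The grid contains both endpoints, has spacing at most $c$, and has at most $3/c$ points. Thus $\psi_j$ is determined by the earlier groups and is one of at most $(3/c)^k$ functions.

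*A good event.* Call the batches *good* if both of the following hold.

- In every batch, the frequency of each label is within $c/4$ of its probability.
- For every $j$, every $\sigma$ and every possible $\psi_j$, the average of $\mathbf 1[y=-\sigma]\psi_j(x,y)$ is within $c/4$ of its mean. This average is over the $k$ batches whose indices are the slots scheduled for $(j,\sigma)$.

This event does not depend on the roundings. By Hoeffding's inequality, it fails with probability at most
$$2Te^{-bc^2/8}+4k(3/c)^ke^{-kbc^2/32}\le c/2.$$
Its failure therefore contributes at most $c$ to the expected loss.

*The run on good batches.* After any probe with sign $\sigma$, the reading $-z_t$ is within $c/2+c/4+3c/4=3c/2$ of $\Pr[y=-\sigma]$.

Suppose that the first reading in a slot $t\in\{1,2\}$ has magnitude at most $3c$. Then $\Pr[y=-\sigma_t]\le9c/2$. If the reading is nonzero, the model freezes. If it is zero, then $\Pr[y=-\sigma_t]\le3c/2$, so every later reading in this slot also has magnitude at most $3c$. In both cases the final model is the constant $\sigma_t(1-c)$, whose loss is at most $9c+c^2/2\le10c$.

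Otherwise, both labels have probability greater than $3c/2$. Every later reading is then nonzero, so step $t$ fills slot $t$. Each recorded answer has error at most $2\cdot\frac{3c}2+\frac c2\le4c$ and is therefore valid. The final model $(1-c)h$ has loss at most that of $A$ plus $2c$. Adding the contribution of the bad event proves the lemma. ∎

### D.3 Random Labels

*Proof of Lemma 3.7.* Choose the values $f_i(x)$ for $x\in S_i$ independently and uniformly.

The entries of a product of an $N\times d$ matrix and a $d\times N$ matrix are $N^2$ quadratic polynomials in $2dN\le N^2$ variables. By Theorem 3.6, such products have at most $(4eN)^{2dN}$ sign patterns without zeros.

Fix one pattern and a set $I$ of at least $N/100$ rows. These rows contain between $2(\epsilon+\eta)N|I|$ and $N|I|$ random labels. By Hoeffding's inequality, the pattern makes at most $\epsilon N|I|$ errors on them with probability at most
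$$e^{-2\eta^2N|I|}\le e^{-\eta^2N^2/50}.$$
The number of choices for the pattern and for $I$ is at most
$$2^N(4eN)^{2dN}\le e^{3dN\ln(4eN)}\le e^{3\eta^2N^2/200}.$$
Hence there is a labeling for which every pattern has average error greater than $\epsilon$ on every such $I$. Fix this labeling.

The same conclusion holds for products with zero entries. Zeros count as errors, and a small perturbation of the factors removes them while preserving all other signs.

Now let $\mathcal E$ be any distribution over feature maps of dimension at most $d$, and let $I=\{i:\mathrm{err}(\mathcal E,f_i,\rho)\le\epsilon\}$. If $|I|\ge N/100$, then for every feature map the best errors of the targets in $I$ average to more than $\epsilon$. Taking the expectation over $\mathcal E$ contradicts the definition of $I$. So $|I|<N/100$, which means that $\mathrm{adc}^\rho_{\epsilon,0.99}(\mu)>d$. ∎
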